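# Heavy Hitters with a Limited Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The heavy hitters problem asks for every coordinate holding a $1/k$ share of a vector $x\in\mathbb Z^n$ that arrives as a stream of insertions and deletions. In one pass, $\Theta(k\log^2 n)$ bits are necessary and sufficient. For two or more passes, we know of no earlier lower bound beyond the $\Omega(k\log n)$ bits needed to write down the answer.

We determine the space complexity for every constant number of passes $R$ and every $k\le n^{0.9}$. For $\ell_1$ heavy hitters with nonnegative counts, the problem solved by Count-Min, it is $\Theta(k\log^{1+1/R}n)$ bits. For $\ell_2$ heavy hitters, the problem solved by Count-Sketch, it is $\Theta(k\log n\cdot(\log^{1/R}n+\log k))$ bits. Thus every additional pass helps for the first problem, while for $k=n^{\Omega(1)}$ no constant number of passes improves on Count-Sketch. We also show that finding a majority element in $O(\log n)$ bits takes $\Theta(\log\log n)$ passes.

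The lower bounds hold for arbitrary randomized algorithms on streams of polynomial length. The first one extends to sparse recovery and to $\ell_p$ sampling for every $p\in(0,2]$.

## 1 Introduction

A *turnstile stream* is a sequence of $\mathrm{poly}(n)$ updates $x_j\leftarrow x_j\pm1$ to a vector $x\in\mathbb Z^n$ that starts at zero. It is *strict* if no coordinate is ever negative, as happens when only items already present can be deleted. For $p\in(0,2]$, an algorithm solves *$\ell_p$ heavy hitters* if, for $x\ne0$, with probability $2/3$ it outputs at most $2k$ indices that include every $j$ with

$$|x_j|^p\ \ge\ \|x\|_p^p/k. \tag{1}$$

We take $2\le k\le n^{0.9}$. The simplest special case is the *majority* problem: one item holds more than half of the total count in a strict stream, and we must name it.

The one-pass complexity is well understood. Count-Min [CM05] handles $p=1$ on strict streams, and Count-Sketch [CCF02] handles all $p\le2$ on general streams. Both use $O(k\log^2n)$ bits, which is optimal [JST11].

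Suppose now that the stream can be read $R$ times. Work on adaptive sparse recovery suggests what to expect. With $R$ rounds of real linear measurements, one dominant coordinate can be found with $\Theta(\log^{1/R}n)$ measurements [IPW11, PW13]. Kamath and Price [KP19], motivated in part by multi-pass streaming, extended this to $k$-sparse recovery in $\ell_2$. They gave an upper bound of $O(k\log^{1/R}n\cdot\log^*k)$, and a lower bound of $\Omega(k\log^{1/R}n)$ when $\log k<\log^{1/R}n$.

These results do not settle the streaming question. A streaming algorithm need not be linear, and after one pass it might know enough to use much shorter counters. Support sampling, for instance, costs $\Theta(\log^2n)$ bits in one pass and only $O(\log n\log\log n)$ in two [JST11]. Moreover, the hard instances of [PW13, KP19] are signed and have no $\ell_1$ heavy hitters. On the algorithmic side, sparse recovery may miss a constant fraction of the coordinates satisfying (1), and we may miss none.

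We show that for every constant $R$, the number of bits needed is

$$\Theta\big(k\log^{1+1/R}n\big)\qquad\text{for $\ell_1$ heavy hitters on strict streams,}$$

$$\Theta\big(k\log^{1+1/R}n+k\log k\log n\big)\qquad\text{for $\ell_2$ heavy hitters on general streams.}$$

For majority, $\Theta(\log\log n)$ passes are necessary and sufficient to reach $O(\log n)$ bits. This remains true if the majority item is promised to hold 99% of the count.

| | Paper | Bits | Passes | Comment |
|---|---|---|---|---|
| Upper | [CM05] | $k\log^2n$ | 1 | $\ell_1$, strict |
| | [CCF02] | $k\log^2n$ | 1 | $p\le2$ |
| | [IPW11] | $\log^{1+1/R}n$ | $R$ | $k=O(1)$, implicit |
| | Theorem 3.6(a) | $k\log^{1+1/R}n$ | any $R$ | $\ell_1$, strict |
| | Theorem 3.6(b) | $k\log^{1+1/R}n+k\log k\log n$ | $R=O(1)$ | $p\le2$ |
| Lower | [JST11] | $k\log^2n$ | 1 | strict |
| | Output size | $k\log n$ | any | |
| | Corollary 2.11(a) | $k\log^{1+1/R}n$ | $R=O(1)$ | $p\le2$, strict |
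| | Corollary 2.11(b) | $\omega(\log n)$ | $o(\log\log n)$ | majority |
| | Corollary 2.11(c) | $k\log k\log n$ | $R=O(1)$ | $\ell_2$ |

*Table 1: Space for heavy hitters, omitting constant factors.*

The first lower bound also holds for sparse recovery. So, counting one word per measurement, no streaming algorithm improves on [KP19] by more than a factor of $O(\log^*k)$.

**Model.** An $S$-bit algorithm keeps $S$ bits between updates. Its transitions and output are arbitrary functions, which may depend on the pass number and on a read-only random string. The upper bounds hold for every polynomial stream length, and the lower bounds for a sufficiently large polynomial. We do not bound the time or scratch space used for decoding, and our decoder uses exhaustive search. We leave open the exact tradeoff for growing $R$, and the case of general streams with $p<2$ and $\log k\gg\log^{1/R}n$.

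### 1.1 Related Work

Adaptive measurements were applied to multi-pass streams in [IPW11]. The scheme of [NSWZ18] finds heavy coordinates with $O(k\log k+k\log\log n)$ measurements in $O(\log\log n)$ rounds, and our algorithm for general streams begins in the same way. In the other direction, [BGL+24] proved that approximate counters need $\Omega(\log n)$ bits each even with a constant number of passes.

One step of our proof converts a streaming algorithm into linear measurements. Such conversions began with [LNW14], and [AHLW16] treated multiple passes. Both need extremely long streams. The Fourier-analytic approach with many players is due to [HLY19], for modular updates. Jiang, Liu and Yu [JLY26] gave a one-pass conversion for streams of polynomial length, including a logarithmic saving in dimension for smooth problems. Integer and real sketches were related in [GLW+25]. We need a version with exactly one round per pass, and prove it from scratch.

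### 1.2 Overview of Lower Bound

**Prior work.** The arguments of [PW13, KP19] plant spikes in white Gaussian noise. For orthonormal measurements, the signal-to-noise ratio (SNR) of a typical coordinate is small. A spike about which $b$ bits are known then has SNR about $2^{O(b)}$, so a measurement reveals $O(b)$ further bits. Information therefore grows by a bounded factor per round. We keep this outline.

**Noise on a hidden support.** White noise has far too much $\ell_1$ mass. We instead place noise of size about $2^{-\ell}$ on $k2^\ell$ random coordinates, for every $\ell$. A scheme that knew these coordinates could avoid them, but it cannot learn enough to do so. We show that a *fractional* moment of the SNR stays polylogarithmic. This is an adaptive analogue of the fact that a uniform sample of rows controls most leverage scores [CLM+15], and the proof uses a determinant potential as in [CMP16].

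**Correlated spikes.** Kamath and Price observed that earlier answers can correlate the spikes, so that they add coherently in a later measurement. This costs their analysis $\log k$ bits per measurement and restricts its range of $k$. We reveal a small random sample of the spikes in each round. As in Maurey's empirical method [Pis81], the sample predicts their sum whatever the correlations are.

**The first round.** Polylogarithmic SNR would allow $\log\log n$ bits per measurement in the first round. We remove this loss by hiding the signal among geometrically decreasing layers, following [DIPW10].

**From passes to rounds.** We split the input into many large Gaussian shares, each held by one player. The sum of a group's shares is smooth except along a few frequencies. Keeping track of a frequency costs almost every player in the group $\Omega(\log n)$ bits, in the spirit of Chang's lemma [Cha02]. While one group is silent, the other players can be simulated from measurements along these frequencies. With $R+1$ groups, $R$ passes split into $R+1$ such stretches, and the first needs no measurements.

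### 1.3 Overview of Upper Bound

As in [IPW11, KP19], we maintain a candidate set whose noise is $2^{-\Omega(b)}$, and multiply $b$ by about $\log^{1/R}n$ in each pass. The difficulty is to retain all $k$ heavy hitters without paying $\log k$ for a union bound.

**Starting.** On strict streams Count-Min never underestimates, so even a few rows reduce the noise without losing a heavy hitter. On general streams we pay the $\log k$, as we must for $p=2$.

**Boosting.** We hash the candidates and run high-SNR sparse recovery, in the sense of [PW12], on the buckets. Its error could concentrate on a few heavy buckets. A second sketch spreads that error evenly, much like debiasing in sparse regression [JM14]. The union bound then costs a polylogarithmic factor in SNR and only a constant factor in measurements.

## 2 Lower Bound

Throughout, $n$ is large, $\log$ is base 2, and information is in nats. We write $H$ for entropy and $\mathsf h$ for differential entropy.

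An *$R$-round scheme* on input $v\in\mathbb R^n$ chooses a matrix $A_r$ from its earlier answers and then sees $Y_r=A_rv$, for $r=1,\dots,R$. Against a fixed input distribution we may take it to be deterministic. By Gram–Schmidt and padding, we may also assume that all its rows together are orthonormal.

### 2.1 Measurements of a Nonnegative Vector

Fix $p\in(0,2]$ and $\eta\in(0,1)$. Constants in this subsection depend only on these two. Let $1\le k\le n^{0.9}$ and $L=\lceil\log\log n\rceil$. Choose a small constant $\beta\le1/2$, and then let $\Gamma$ be a sufficiently large constant power of $\log n$.

**Definition 2.1.** *The hard instance is built from the following independent choices.*

1. *For each layer $a\in[L]$, draw $X^a$ uniformly from $[n]^k$, and set $s^a=\sum_ie_{X^a_i}$.*
2. *For $1\le\ell\le\ell^*=\lceil\log n\rceil$, draw $Z^\ell$ uniformly from $[n]^{k2^\ell}$. Write $Z=(Z^\ell)_\ell$, $\sigma_\ell=2^{-\ell/p}/\Gamma$ and $\sigma_*=\sigma_{\ell^*}$, and set*
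$$\Sigma=\sigma_*^2I+\sum_\ell\sigma_\ell^2\sum_ie_{Z^\ell_i}e_{Z^\ell_i}^{\top}.$$
3. *Draw $g\sim\mathcal N(0,I_n)$, and set $w=\Sigma^{1/2}(g+(\log n)\mathbf 1)$ and $v^a=w+\sum_{b\ge a}\beta^bs^b$.*
4. *Draw $d$ uniformly from $[L]$. The input is $v=v^d$, the planted locations are $X=X^d$, and $s=s^d$.*

**Lemma 2.2.** *With probability $1-o(1)$, we have $\|s\|_2^2\le(1+\eta)k$, and the vector $\zeta=\beta^{-d}v-s$ is nonnegative with $\|\zeta\|_p^p\le\eta k$.*

*Proof.* The variable $\|s^a\|_2^2-k$ is nonnegative with mean at most $k^2/n$. So with probability $1-o(1)$, every layer has $\|s^a\|_p^p\le\|s^a\|_2^2\le(1+\eta)k$. Since $\|\cdot\|_p^{\min(p,1)}$ is subadditive, the layers $b>d$ contribute to $\zeta$ a vector of $\ell_p$ norm $O(\beta)k^{1/p}$.

With probability $1-o(1)$ we also have $\|g\|_\infty\le\log n$. Then $w\ge0$, and since $p/2\le1$,

$$\|w\|_p^p\le(2\log n)^p\Big(n\sigma_*^p+\sum_\ell k2^\ell\sigma_\ell^p\Big)\le(2\log n)^p(1+k\ell^*)\Gamma^{-p}.$$

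As $\beta^{-d}\le\beta^{-L}$ is polylogarithmic, the choices of $\beta$ and $\Gamma$ give the claim. □

Fix a deterministic scheme with $R\le\log n$ rounds and $m$ measurements per round, where $1\le m\le k\log n$. With $A$ the stack of $A_1,\dots,A_r$, define the SNR of coordinate $j$ in round $r$ as

$$\lambda_r(j)=(Ae_j)^\top(A\Sigma A^\top)^{-1}(Ae_j).$$

It is determined by $Z$ and $Y_1,\dots,Y_{r-1}$, and is at most $\sigma_*^{-2}=n^{O(1)}$.

**Lemma 2.3.** *For every $r$, $\ \mathbb E\big[\frac1n\sum_j(1+\lambda_r(j))^{p/2}\big]\le e^{O(L)}$.*

*Proof.* Let $M=mR\le k\log^2n$. We can write $v=v'+\sigma_*g'$, with $g'$ standard Gaussian and independent of $(v',Z)$. Given $(v',Z)$ and the earlier answers, each scalar answer is Gaussian with variance $\sigma_*^2$. Its unconditional second moment is at most $\mathbb E\|v\|_2^2=n^{O(1)}$. By Fact A.1 and the chain rule,

$$I(Z;A)\le I(v',Z;Y_1,\dots,Y_R)=O(M\log n). \tag{2}$$

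Fix $\ell$. For $0\le i\le k2^\ell$, let

$$\Sigma_i=\sigma_*^2I+\sigma_\ell^2\sum_{i'\le i}e_{Z^\ell_{i'}}e_{Z^\ell_{i'}}^\top,\qquad B_i=\{j:\sigma_\ell^2(Ae_j)^\top(A\Sigma_iA^\top)^{-1}(Ae_j)>1\}.$$

Since $\Sigma_i\preceq\Sigma$, every $B_i$ contains $\{j:\lambda_r(j)>\sigma_\ell^{-2}\}$.

If $Z_i^\ell\in B_{i-1}$, then $\det(A\Sigma_iA^\top)\ge2\det(A\Sigma_{i-1}A^\top)$. These matrices have dimension at most $M$ and eigenvalues in $[n^{-O(1)},n^{O(1)}]$. Hence this happens for only $O(M\log n)$ values of $i$.

Now apply Fact A.2 conditionally on $(A,Z^\ell_{<i})$, with the function $-\mathbf 1_{B_{i-1}}$:

$$(1-1/e)\,\mathbb E|B_{i-1}|/n\le\Pr[Z_i^\ell\in B_{i-1}]+I(Z_i^\ell;A\mid Z^\ell_{<i}).$$

Summing over $i$ and using (2) gives

$$\frac1n\,\mathbb E\,|\{j:\lambda_r(j)>\sigma_\ell^{-2}\}|\le\frac{O(M\log n)}{k2^\ell}=O(2^{-\ell}\log^3n).$$

Coordinates with $\sigma_\ell^{-2}<\lambda_r(j)\le\sigma_{\ell+1}^{-2}$ have $(1+\lambda_r(j))^{p/2}=O(2^\ell\Gamma^p)$, so they contribute $O(\Gamma^p\log^3n)$ to the expectation. Those with $\lambda_r(j)\le\sigma_1^{-2}$ contribute $O(\Gamma^p)$. The total is polylogarithmic. □

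We measure progress from the viewpoint of an observer who is told more than the scheme.

**Definition 2.4.** *A **view** is a random variable $\mathcal F$ that determines a set $W\subseteq[k]$ of hidden indices, along with $X_i$ for all $i\notin W$. Its **deficit** is*
$$\Phi(\mathcal F)=\mathbb E|W|\cdot\ln n-H(X\mid\mathcal F).$$

The deficit is the expected divergence of $(X_i)_{i\in W}$ from uniform, given $\mathcal F$. So Fact A.2 and Jensen's inequality show that any $\psi:[n]\to[1,\infty)$ determined by $\mathcal F$ satisfies

$$\mathbb E\sum_{i\in W}\ln\psi(X_i)\le\Phi(\mathcal F)+k\ln\mathbb E\Big[\frac1n\sum_j\psi(j)\Big]. \tag{3}$$

In particular, if $\mathcal F$ determines $\lambda_r$, Lemma 2.3 gives

$$\mathbb E\sum_{i\in W}\ln(1+\lambda_r(X_i))=O(\Phi(\mathcal F)+kL). \tag{4}$$

**Lemma 2.5.** *The view $(d,Z,Y_1)$, with all indices hidden, has deficit $O(m+k)$.*

*Proof.* The deficit is $I(X;Y_1\mid d,Z)$. Let $Y^*=A_1v^1$. The matrix $A_1$ is fixed, and known layers can be subtracted from $Y^*$. By the chain rule,

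$$I(X^1,\dots,X^L;Y^*\mid Z)=\sum_aI(X^a;A_1v^a\mid Z)=L\cdot I(X;Y_1\mid d,Z).$$

By Lemma 2.3 there is $\Lambda=e^{O(L)}$, at least 1, such that the expected fraction of coordinates with $\lambda_1(j)>\Lambda$ is at most $1/\ln n$. Record which of the $kL$ spikes land on such coordinates, and where. Given $Z$, this record has entropy at most $kL(\ln2+1)$.

Subtract these spikes from $Y^*$ and multiply by $(A_1\Sigma A_1^\top)^{-1/2}$. Given $Z$, the result is a constant, plus standard Gaussian noise, plus $kL$ independent vectors of squared norm at most $\Lambda$. Their sum has total variance at most $kL\Lambda$. By Fact A.1, the result carries at most $\frac m2\ln(L\Lambda)+\frac k2$ information about the layers.

Given $Z$, the record and the result determine $Y^*$. So the left side above is $O((m+k)L)$. □

We now construct views $\mathcal F_0,\dots,\mathcal F_R$, with hidden sets $W_r$ and deficits $\Phi_r$. Put

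$$\epsilon=\frac1{20R},\qquad t=1+\frac m{\lfloor\epsilon k\rfloor+1},$$

and note that $m\le tk$. Start with $\mathcal F_0=(d,Z,(X^b)_{b>d})$ and $W_0=[k]$, so $\Phi_0=0$. To obtain $\mathcal F_r$, add the following to $\mathcal F_{r-1}$.

1. The set $B$ of the $\lfloor\epsilon k\rfloor$ indices in $W_{r-1}$ with largest $\lambda_r(X_i)$, or all of $W_{r-1}$ if it is smaller.
2. The integer $J=\lceil\max_{i\in W_{r-1}\setminus B}\ln(1+\lambda_r(X_i))\rceil$, where an empty maximum is zero.
3. A set $P$ containing each element of $W_{r-1}\setminus B$ independently with probability $\epsilon$.
4. The locations $X_i$ for $i\in B\cup P$. We set $W_r=W_{r-1}\setminus(B\cup P)$.
5. The answer $Y_r$.

**Lemma 2.6.** *Let $\Psi_r=\mathbb E\sum_{i\in W_{r-1}}\ln(1+\lambda_r(X_i))$. Then*
$$\Phi_r\le\Phi_{r-1}+O(t)\cdot(\Psi_r+kL).$$

*Proof.* Let $\mathcal F'$ be the view after step 4. Since $J=O(\log n)$, the triple $(B,J,P)$ has entropy $O(k+L)$. Revealing the locations lowers the entropy of $X$ by at most $\mathbb E|B\cup P|\ln n$, which is offset by the shrinking of $W$. Thus $\Phi(\mathcal F')\le\Phi_{r-1}+O(k+L)$, and it remains to bound $I(X;Y_r\mid\mathcal F')$.

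Let $A$ be the stack of $A_1,\dots,A_r$. Given $Z$, the answers specify the projection of $\Sigma^{-1/2}v$ onto the row space of $A\Sigma^{1/2}$. Let the $m$ rows of $O_r$ be an orthonormal basis for the part of this space orthogonal to that of the previous round. Given $\mathcal F'$, observing $Y_r$ is equivalent to observing

$$\sum_{i=1}^ku_i+O_rg,\qquad\text{where } u_i=\beta^dO_r\Sigma^{-1/2}e_{X_i}.$$

The projection of $\Sigma^{-1/2}e_j$ onto the whole row space has squared norm $\lambda_r(j)$. Hence $\|u_i\|_2^2\le\lambda_r(X_i)$. Also, $(X,\mathcal F')$ depends on $g$ only through the directions measured earlier, so $O_rg$ is a standard Gaussian independent of $(X,\mathcal F')$.

The observer knows $\sum_{i\notin W_{r-1}}u_i+\sum_{i\in B}u_i+\epsilon^{-1}\sum_{i\in P}u_i$. Subtracting it leaves $\rho+O_rg$, where

$$\rho=\sum_{i\in W_{r-1}\setminus B}\big(1-\mathbf 1_{i\in P}/\epsilon\big)u_i.$$

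Condition on $(X,\mathcal F_{r-1})$, which fixes $B$, $J$ and the $u_i$. The coefficients are then independent, with mean zero and variance at most $1/\epsilon$. So $\mathbb E[\|\rho\|_2^2\mid J]\le ke^J/\epsilon$, and Fact A.1 gives

$$I(X;Y_r\mid\mathcal F')\le\mathsf h(\rho+O_rg\mid J)-\mathsf h(O_rg)\le\frac m2\big(\mathbb EJ+\ln(1/\epsilon)\big)+\frac k2.$$

By the choice of $B$, we have $\mathbb EJ\le1+\Psi_r/(\lfloor\epsilon k\rfloor+1)$. The lemma follows because $m\le tk$ and $\ln(1/\epsilon)=O(L)$. □

**Theorem 2.7.** *Let $R\le\log n$. Suppose an $R$-round scheme with $m\ge1$ measurements per round outputs a list of at most $n^{0.95}$ indices, and that on the hard instance the expected number of $i$ with $X_i$ in the list is at least $k/4$. Then, for a constant $c_1>0$ independent of $R$,*

$$1+\min\{m,\ 20Rm/k\}\ \ge\ c_1\log^{1/R}n.$$

*Proof.* We may assume $m\le k\log n$. The left side is at least $t$, so it suffices to bound $t$.

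By (4), $\Psi_r=O(\Phi_{r-1}+kL)$. In particular $\Phi_1=O(tkL)$. For $r=2$ we apply (4) instead to the view of Lemma 2.5, which determines $\lambda_2$. This gives $\Psi_2=O(k(t+L))$. Lemma 2.6 and induction now give, for a constant $C$,

$$\Phi_r\le(Ct)^{r-1}k(t+L)\qquad(r\ge2).$$

At most $2\epsilon kR=k/10$ indices are revealed in expectation. Apply (3) to $\mathcal F_R$, with $\psi=n^{0.05}$ on the list and $\psi=1$ elsewhere. The average of $\psi$ is at most 2, so $\Phi_R=\Omega(k\log n)$. When $R=1$, apply the same argument to the view of Lemma 2.5. In all cases,

$$(Ct)^{R-1}(t+L)=\Omega(\log n).$$

If $t\ge L$, we are done. Otherwise $(CL)^R=\Omega(\log n)$, which forces $2^R\ge L$ for large $n$. Then $(2Ct)^R=\Omega(\log n)$, as required. □

### 2.2 From Passes to Rounds

Fix an integer constant $c\ge1$, a number of passes $R\le\log n$, and $q\in\{2,R+1\}$. There are $T=qn^{10}\le n^{11}$ players, divided into $q$ consecutive groups of size $n^{10}$. Let $\gamma$ and $\gamma_T$ be the densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,TI_n)$.

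**The stream.** Given $v$ with $\|v\|_2\le n^c$, put $y=n^{-c-12}v$. Draw independent standard Gaussian vectors $U_1,\dots,U_T$, conditioned on their sum being $y$. The random stream $\mathcal S_v$ has three parts.

1. Player 1 inserts $n^{2c+35}$ copies of every item.
2. Each player $i$ in turn clips the coordinates of $U_i$ to $[-n,n]$, multiplies by $n^{2c+23}$, rounds up, and adds the result by unit updates.
3. Player $T$ deletes the copies inserted in part 1.

The length is $n^{O(c)}$. With probability $1-o(1)$ nothing is clipped. In that case the stream is strict if $v\ge0$, and its final vector $x$ satisfies

$$0\le n^{-c-11}x_j-v_j\le n^{-c}\qquad\text{for all }j. \tag{5}$$

**The protocol.** Take an $R$-pass algorithm with $1\le S\le n$ bits and fix its random string. The players speak in order, $R$ times each. A player runs the algorithm on its own part of the stream, starting from the last posted state, and posts the new state. With probability $n^{-12}$ it posts a uniformly random $S$-bit string instead. The chance that this ever happens is $o(1)$.

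Let $\mathbf P_y$ be the law of this process. Let $\mathbf Q$ be its law when the $U_i$ are independent, with no conditioning on their sum.

Given the shares, the probability of a transcript prefix $\pi$ is a product of one factor per player. Each factor depends only on that player's share and lies in $[1/\Delta,1]$, where $\Delta=(n^{12}2^S)^R=e^{O(n\log n)}$. So under $\mathbf Q$, given $\pi$, the shares are independent with positive densities $\nu_i^\pi\le\Delta\gamma$. Writing $F_\pi=\nu_1^\pi*\cdots*\nu_T^\pi$, Bayes' rule gives

$$\mathbf P_y(\pi)=\mathbf Q(\pi)\,\frac{F_\pi(y)}{\gamma_T(y)}\le e^{O(n\log n)}\,\mathbf Q(\pi). \tag{6}$$

**The scheme.** The transcript consists of $qR$ turns of whole groups. Cut it into $qR/(q-1)$ *segments* of $q-1$ such turns. In each segment, one group is silent.

The scheme keeps a prefix $\pi$ and a subspace $V$, initially empty and zero. For each segment it does the following. We write $\hat\nu(\xi)=\int e^{\mathrm i\langle\xi,z\rangle}\nu(z)\,dz$.

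1. While there are a group $G$ and a frequency $\xi$ with
$$\operatorname{dist}(\xi,V)\ge1\qquad\text{and}\qquad\prod_{i\in G}|\hat\nu_i^\pi(\xi)|\ge e^{-n^2},$$
choose such a pair by a fixed rule, add $\xi$ to $V$, and *charge* $\xi$ to $G$.
2. Measure $v$ along the new frequencies, in one round. This determines the projection $y_V$ of $y$ onto $V$.
3. Sample the next segment from $\mathbf P_{y_V}(\cdot\mid\pi)$, and append it to $\pi$.

Note that the frequencies are functions of the transcript.

**Lemma 2.8.** *Under $\mathbf P_y$, with probability $1-o(1)$ the transcript gives rise to at most $6qRS/\log n$ frequencies.*

*Proof.* We first work under $\mathbf Q$. Condition on the prefix $\pi$ at which a frequency $\xi$ is charged to $G$, and let $\phi_i=\arg\hat\nu_i^\pi(\xi)$. Then

$$\sum_{i\in G}\mathbb E\big[1-\cos(\langle\xi,U_i\rangle-\phi_i)\big]=\sum_{i\in G}\big(1-|\hat\nu_i^\pi(\xi)|\big)\le n^2.$$

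Say that $i\in G$ *obeys* $\xi$ if $\langle\xi,U_i\rangle$ is within $1/n$ of $\phi_i$ modulo $2\pi$. In expectation at most $3n^4$ players of $G$ disobey. The shares are independent given $\pi$, so by the Chernoff bound more than $n^5$ disobey with probability at most $2^{-n^5}$. There are at most $n$ frequencies. Hence, except with probability $n2^{-n^5}$, all but $n^6$ players obey every frequency charged to their group.

Now fix a full transcript with $D>6qRS/\log n$ frequencies, and fix a set of at most $n^6$ exceptional players. Each frequency is at distance at least 1 from the span of the earlier ones. So for a standard Gaussian $U$, the value $\langle\xi,U\rangle$ has variance at least 1 conditionally on any collection of the earlier inner products. Modulo $2\pi$, its conditional density is at most $\frac1{2\pi}\sum_{j\in\mathbb Z}e^{-j^2/2}<\frac12$.

Each obedience condition therefore costs a factor of $1/n$. The Gaussian measure of the share tuples in which all nonexceptional players obey is at most

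$$n^{-Dn^{10}/2}\le2^{-3TRS}.$$

There are $2^{TRS}$ transcripts and at most $2^T$ exceptional sets. So under $\mathbf Q$, the chance of too many frequencies is at most $2^{-T}+n2^{-n^5}$. By (6), it is $o(1)$ under $\mathbf P_y$. □

**Lemma 2.9.** *Let $\pi\sim\mathbf P_y$ be the prefix before a given segment, and let $V$ be the subspace after step 1. The expected total variation distance between the laws of that segment under $\mathbf P_y(\cdot\mid\pi)$ and $\mathbf P_{y_V}(\cdot\mid\pi)$ is at most $2/n$.*

*Proof.* Write $y-y_V=\theta u$, with $u\perp V$ a unit vector and $0<\theta\le n^{-12}$. (If $y=y_V$, the distance is zero.) Let $f$ be the convolution of the $\nu_i^\pi$ over the silent group, and $\bar f$ their convolution over all other players. Each involves at least one whole group. Since step 1 has stopped, both have Fourier transform below $e^{-n^2}$ in modulus wherever $|\langle\xi,u\rangle|>1$.

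A continuation $\tau$ does not change the silent players' densities. So $F_{\pi\tau}=f*\bar f_\tau$ for densities $\bar f_\tau$ with $\sum_\tau\mathbf Q(\tau\mid\pi)\bar f_\tau=\bar f$. By Lemma A.4,

$$\sum_\tau\mathbf Q(\tau\mid\pi)\,|F_{\pi\tau}(y)-F_{\pi\tau}(y_V)|\le\int|f(z)-f(z-\theta u)|\,\bar f(y-z)\,dz\le\frac{F_\pi(y)}n+e^{-n^2/4}.$$

The two laws are the normalizations of $\mathbf Q(\tau\mid\pi)F_{\pi\tau}(y)$ and $\mathbf Q(\tau\mid\pi)F_{\pi\tau}(y_V)$, and the first of these has total mass $F_\pi(y)$. Their distance is thus at most $1/n+e^{-n^2/4}/F_\pi(y)$. Averaging with (6) gives $1/n+e^{-n^2/4}/\gamma_T(y)\le2/n$. □

**Proposition 2.10.** *Consider an $R$-pass algorithm that outputs a list of indices, with $R\le\log n$ and $1\le S\le n$. For $q\in\{2,R+1\}$, there is a randomized scheme with at most $6qRS/\log n$ measurements in total whose output on $v$ is within total variation distance $o(1)$ of the algorithm's output on $\mathcal S_v$, uniformly over $\|v\|_2\le n^c$. It uses $R$ rounds if $q=R+1$, and $2R-1$ rounds if $q=2$.*

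*Proof.* Draw the algorithm's random string, run the scheme above, and return the output of the final state. Abort if the measurement budget would be exceeded.

By Lemma 2.9, the simulated and true transcripts can be coupled segment by segment so that they differ with probability at most $4R/n$. By Lemma 2.8, an abort then has probability $o(1)$.

Before the first segment, $\prod_{i\in G}|\hat\nu_i(\xi)|=e^{-n^{10}\|\xi\|_2^2/2}$, so no frequency is chosen. The number of rounds is therefore $qR/(q-1)-1$. □

Combining the two subsections gives our space lower bounds.

**Corollary 2.11.** *Fix $p\in(0,2]$, and let the stream length be a sufficiently large polynomial in $n$.*

*(a) For constant $R$, $\ell_p$ heavy hitters on strict streams requires $\Omega(k\log^{1+1/R}n)$ bits with $R$ passes. The same holds for finding, with probability $2/3$, a vector $\hat x$ with*
$$\|\hat x-x\|_p\le O(1)\cdot\min_{k\text{-sparse }x'}\|x-x'\|_p.$$
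*With $k=1$, the bound holds for majority, and for sampling an index within total variation distance $1/2$ of the distribution $|x_j|^p/\|x\|_p^p$.*

*(b) Solving majority in $O(\log n)$ bits requires $\Omega(\log\log n)$ passes.*

*(c) For constant $R$, $\ell_2$ heavy hitters on general streams requires $\Omega(k\log k\log n)$ bits with $R$ passes.*

*Proof.* We may assume $S\le n$.

(a) Draw $v$ from Definition 2.1 with a small constant $\eta$. Take $c$ large enough that $\|v\|_2\le n^c$ on the event of Lemma 2.2, and that the error in (5) is negligible. With probability $1-o(1)$, the stream $\mathcal S_v$ is then strict and its final vector is a positive multiple of $s+\zeta'$, where $\zeta'\ge0$ and $\|\zeta'\|_p^p\le3\eta k$.

We have $\|s+\zeta'\|_p^p\le2k$, so every planted location is a heavy hitter with parameter $2k$. For a given heavy hitter parameter, we therefore plant half that many spikes, rounded down.

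For sparse recovery, rescale so that $x=s+\zeta'$. Only $O(\eta k)$ coordinates of $\hat x$ have error at least $1/3$, and only $O(\eta k)$ unplanted coordinates of $x$ reach $1/3$. There are at least $(1-\eta)k$ distinct planted locations. So the largest $2k$ coordinates of $\hat x$ include at least $k/2$ of them.

For majority (where $p=1$) and for sampling, the single planted location holds a $1-o_\eta(1)$ share of $\|x\|_p^p$. It is therefore returned with probability at least $1/3$.

In each case we obtain a list that contains at least $(1/3-o(1))k$ planted locations in expectation. Proposition 2.10 with $q=R+1$ gives an $R$-round scheme with $m=\lceil6R(R+1)S/\log n\rceil$ to which Theorem 2.7 applies. Hence $m=\Omega(k\log^{1/R}n)$.

(b) Assume $R\le\log\log n$ and take $q=2$. Split each round into batches of at most $m=\lceil12S/\log n\rceil$ measurements. This leaves at most $3R$ rounds, so Theorem 2.7 with $k=1$ gives $1+m\ge c_1\log^{1/(3R)}n$. If $m=O(1)$, then $R=\Omega(\log\log n)$.

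(c) By (a), we may assume that $k$ exceeds a large constant. Use the instance of Lemma A.5. With probability at least $0.99$, it has $|B|\le2\kappa$, $\|g\|_2^2\le2n$ and $\|g\|_\infty\le\mu/2$. Then $\|v\|_2^2\le8n$, while $v_j^2\ge25n/k$ for all $j\in B$. So all of $B$ is heavy, even after the rounding in (5). Proposition 2.10 and Lemma A.5 give $12RS/\log n=\Omega(k\log k)$. □

## 3 Upper Bound

Lemma 3.3 shows that accurate estimates of hashed buckets yield a candidate set with little noise. Lemma 3.4 builds the first such set, and Lemma 3.5 improves it in one pass. Theorem 3.6 counts the passes.

### 3.1 Preliminaries

We treat two cases together, each with a threshold $\theta$ and weights $\omega_j$.

- In the *strict case*, $x\ge0$ and $p=1$. Set $\theta=\|x\|_1/k$ and $\omega_j=\min\{1,x_j/\theta\}$.
- In the *signed case*, $p\in(0,2]$. Set $\theta=\|x\|_p/k^{1/p}$ and $\omega_j=\min\{1,x_j^2/\theta^2\}$.

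In both cases $\theta\ge n^{-O(1)}$ and $\sum_j\omega_j\le k$, and the heavy hitters are the indices of weight 1. We write $\operatorname{Err}(y,K)$ for the $\ell_2$ norm of $y$ without its $K$ largest entries.

**Definition 3.1.** *A set $U\subseteq[n]$ is **$b$-clean** if some $E\subseteq U$ with $|E|\le4k$ contains all the heavy hitters and satisfies $\sum_{j\in U\setminus E}\omega_j\le k2^{-b/4}$.*

The *hash of $x_U$ into $D$ buckets* is the vector $y_a=\sum_{j\in U:\,h(j)=a}\chi_jx_j$, for a uniformly random $h:[n]\to[D]$. The $\chi_j$ equal 1 in the strict case and are independent random signs in the signed case.

Let $b_0=\lceil50\log\log n\rceil$ in the strict case, and $b_0=\lceil50\log\log n+6\log k\rceil$ in the signed case. The following one-pass subroutine is proved in Appendix B.

**Lemma 3.2.** *Let $8K\le m\le n$ and $2K\le D\le n$, and let $c$ be any constant. There is a linear sketch PointQuery$(y,K,m)$ of a streamed vector $y\in\mathbb Z^D$ that uses $O(m\log n)$ bits and, with probability $1-O(1/\log n)$, returns $\hat y$ with*

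$$\|\hat y-y\|_\infty\le O\big((D/K)^{4K/m}\log^2n\big)\cdot\frac{\operatorname{Err}(y,K)}{\sqrt m}+n^{-c}.$$

### 3.2 Algorithm

For $R=1$ we use Count-Min or Count-Sketch, so let $R\ge2$. Put $t=\lceil C\log^{1/R}n\rceil$ for a large absolute constant $C$.

```
procedure Boost(U, b)                       ▷ one pass; U is b-clean
    D ← k·2^(tb)
    if D ≥ n then
        ŷ ← PointQuery(x_U, 5k, 320tk)
        output the 2k indices with largest |ŷ|, and halt
    end if
    y ← hash of x_U into D buckets, with a fresh h
    ŷ ← PointQuery(y, 5k, 320tk)
    return the preimage in [n] of the 3k buckets with largest |ŷ|
end procedure

procedure HeavyHitters
    b ← max(t, b_0)
    U ← a b-clean set, from Lemma 3.4
    loop
        U ← Boost(U, b);  b ← tb
    end loop
end procedure
```

*Algorithm 3.1: Heavy hitters in $R$ passes.*

The next lemma adapts [KP19, Lemma 3.8].

**Lemma 3.3.** *Let $b\ge b_0$ and $D=k2^b\le n^{O(1)}$. Let $U$ contain all the heavy hitters, and let $y$ be the hash of $x_U$ into $D$ buckets. With probability $1-O(1/\log n)$, for every $\hat y$ with $\|\hat y-y\|_\infty\le\theta/10$, the preimage of the $3k$ buckets with largest $|\hat y|$ is $b$-clean.*

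*Proof.* Call $j\in[n]$ *big* if $\omega_j\ge\alpha=2^{-b/3}$, and *small* otherwise. The expected number of colliding pairs of big indices is at most $(k/\alpha)^2/D=k2^{-b/3}$. So with probability $1-O(1/\log n)$ there are at most $k$ such pairs, and in the signed case there are none.

The small indices in a bucket have expected total weight at most $k/D\le\alpha$. By the Chernoff bound, with probability $1-1/n$ their weight is $O(\alpha\log n)$ in every bucket. Any $3k$ buckets then contain at most $4k$ big indices, and small indices of total weight $O(k\alpha\log n)\le k2^{-b/4}$.

It remains to show that the selected buckets contain all the heavy hitters. For this it suffices that each heavy hitter's bucket has $|y_a|\ge0.9\theta$, and that at most $3k$ buckets have $|y_a|\ge0.7\theta$.

In the strict case, both claims follow from $x\ge0$ and $\|y\|_1\le k\theta$. In the signed case, Hoeffding's inequality shows that with probability $1-1/n$ the small indices contribute $O(\theta\sqrt\alpha\log n)\le0.1\theta$ to every bucket. Each bucket has at most one big index, which gives the first claim. A bucket with $|y_a|\ge0.7\theta$ must contain an index of weight at least $0.36$, which gives the second. □

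**Lemma 3.4.** *Let $b=\max\{t,b_0\}$. With probability $0.99-o(1)$, a $b$-clean set can be found and stored using $\lceil b/t\rceil$ passes and $O(kt\log n)$ bits in the strict case, and using one pass and $O(kb\log n)$ bits in the signed case.*

*Proof.* In the strict case, one counter gives $\theta$ exactly. Compute $b$ independent hashes of $x$ into $4k$ buckets, at most $t$ per pass. After each pass, retain one bit per bucket, saying whether it reached $\theta$. Let $U$ consist of the indices all of whose buckets did.

Every heavy hitter is in $U$, and at most $2k$ indices have $x_j\ge\theta/2$. By Markov's inequality, any other index survives each hash with probability at most $1/2$. The expected surviving weight of these indices is at most $k2^{-b}$, so $U$ is $b$-clean with probability $1-o(1)$.

In the signed case, let $y$ be the hash of $x$ into $D=k2^b$ buckets. Discarding the buckets of the heavy hitters shows that $\mathbb E\operatorname{Err}(y,k)^2\le k\theta^2$. So $\operatorname{Err}(y,k)\le10\theta\sqrt k$ with probability $0.99$. Count-Sketch [CCF02] uses $O(K\log D)$ counters to achieve $\|\hat y-y\|_\infty\le\operatorname{Err}(y,K)/\sqrt K$ with probability $1-1/D$. Take $K=10^4k$, note that $\log D=O(b)$, and apply Lemma 3.3. □

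**Lemma 3.5.** *Suppose $U$ is $b$-clean and $b\ge b_0$. With probability $1-O(1/\log n)$, Boost either returns a $tb$-clean set or halts with a list containing every heavy hitter.*

*Proof.* Let $y$ be the vector passed to PointQuery, and let $E$ be as in Definition 3.1. Discard the at most $4k$ entries of $y$ that involve $E$.

In the strict case, what remains has $\ell_1$ norm at most $\theta k2^{-b/4}$. Discarding its $k$ largest entries leaves $\ell_2$ norm at most $\theta\sqrt k\,2^{-b/4}$. In the signed case, what remains has expected squared norm at most $\theta^2k2^{-b/4}$. In either case, with probability $1-1/\log n$,

$$\operatorname{Err}(y,5k)\le\theta\sqrt{k\log n}\;2^{-b/8}.$$

The dimension of $y$ is at most $k2^{tb}$, and $4K/m=1/(16t)$. Since $2^b\ge\log^{50}n$, Lemma 3.2 with a large $c$ gives

$$\|\hat y-y\|_\infty\le O\big(2^{-b/16}\log^{5/2}n\big)\,\theta+n^{-c}\le\theta/10.$$

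If $D<n$, apply Lemma 3.3. Otherwise $y=x_U$, and every heavy hitter has an estimate of magnitude at least $0.9\theta$. Any index with such an estimate has weight at least $0.64$, so there are fewer than $2k$ of them. □

**Theorem 3.6.** *The following hold with success probability at least $0.9$.*

*(a) For every $R\ge1$, $\ell_1$ heavy hitters on strict streams can be solved in $R$ passes and $O(k\log^{1+1/R}n)$ bits. The implied constant does not depend on $R$.*

*(b) For constant $R$ and $p\in(0,2]$, $\ell_p$ heavy hitters on general streams can be solved in $R$ passes and $O(k\log^{1+1/R}n+k\log k\log n)$ bits.*

*Proof.* A call to Boost uses $O(kt\log n)$ bits, and the set it returns is described by $3k$ bucket names. With Lemma 3.4 this gives the space bounds, since $\log\log n=O(t)$ for constant $R$. There are $O(\log\log n)$ calls, so by Lemma 3.5 they all succeed with probability $1-o(1)$.

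Let $r_0$ be the number of passes used by Lemma 3.4. In the $i$th call to Boost we have $tb\ge t^{i+1}$, and the algorithm halts once $tb\ge\log n$. So $R$ passes suffice if $r_0<R$ and $t^{R-r_0+1}\ge\log n$.

In the signed case $r_0=1$, and both conditions hold. In the strict case, $r_0-1\le b_0/t$ and $\log\log n\le R\log t$. For large $C$ we therefore have

$$(r_0-1)\log t\le51R\,(\log t)^2/t\le R.$$

Hence $r_0\le1+R/\log t<R$, and $t^{R-r_0+1}\ge(t/2)^R\ge\log n$. □

**Corollary 3.7.** *For every constant $R$, majority has $R$-pass space complexity $\Theta(\log^{1+1/R}n)$. The number of passes needed to solve it in $O(\log n)$ bits is $\Theta(\log\log n)$.*

*Proof.* The lower bounds are in Corollary 2.11. For the upper bounds, run Theorem 3.6(a) with $k=2$ to get four candidates. Also maintain the total count in each of ten independent uniformly random subsets of $[n]$. The majority item lies in a subset exactly when that count exceeds $\|x\|_1/2$. A wrong candidate agrees with all ten tests with probability $2^{-10}$. □

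## A Appendix for Lower Bound

**Fact A.1** (Gaussians maximize entropy). *A random $Y\in\mathbb R^m$ has $\mathsf h(Y)\le\frac m2\ln(2\pi e\,\mathbb E\|Y-\mathbb EY\|_2^2/m)$. In particular, if $g\sim\mathcal N(0,I_m)$ is independent of $\rho$, and $\mathbb E\|\rho-\mathbb E\rho\|_2^2\le k\Lambda$ with $\Lambda\ge1$, then*

$$\mathsf h(\rho+g)-\mathsf h(g)\le\frac m2\ln\Big(1+\frac{k\Lambda}m\Big)\le\frac m2\ln\Lambda+\frac k2.$$

**Fact A.2** (Donsker–Varadhan). *For distributions $\mu,\mu_0$ on a finite set and any real function $\phi$,*
$$\mathbb E_\mu\phi\le D_{\mathrm{KL}}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^\phi.$$

Conditioning on the sum of the shares selects a very unlikely outcome, so Lemma 2.9 needs a relative error bound. We obtain one from an inequality for polynomials.

**Lemma A.3.** *For real polynomials $P_1,P_2$ of degree at most $K$, where $K\ge1$, and for $\theta\ge0$,*

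$$\int_0^1|P_1(s-\theta)-P_1(s)|\,|P_2(s)|\,ds\le\big((1+2^{11}K^4\theta)^K-1\big)\int_0^1|P_1P_2|.$$

*Proof.* Let $P$ be a complex polynomial of degree at most $2K$. On $[0,1]$, the Markov brothers' inequality gives $\|P'\|_\infty\le8K^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on a subinterval $I$ of length $1/(16K^2)$. For any $z\in\mathbb C$ we have $\int_I|s-z|\,ds\ge|I|^2/4$. Therefore

$$\int_0^1|P|\le\|P\|_\infty\le2^{11}K^4\int_0^1|(s-z)P(s)|\,ds. \tag{7}$$

Let $z_1,z_2,\dots$ be the roots of $P_1$, with multiplicity. Then

$$\big(P_1(s-\theta)-P_1(s)\big)P_2(s)=\sum_{J\ne\emptyset}(-\theta)^{|J|}\,\frac{P_1(s)P_2(s)}{\prod_{j\in J}(s-z_j)}.$$

Each quotient is a polynomial. Apply (7) to it $|J|$ times, and sum over $J$. □

**Lemma A.4.** *Let $f$ and $\bar f$ each be a convolution of between 4 and $n^{11}$ probability densities bounded by $\Delta\gamma$, where $\Delta=e^{O(n\log n)}$. Let $u$ be a unit vector, and suppose that both Fourier transforms have modulus at most $e^{-n^2}$ wherever $|\langle\xi,u\rangle|>1$. Then for $\|y\|_2\le1$ and $0\le\theta\le n^{-12}$,*

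$$\int|f(z)-f(z-\theta u)|\,\bar f(y-z)\,dz\le\frac1n(f*\bar f)(y)+e^{-n^2/4}.$$

*Proof.* Let $\nu_1,\dots,\nu_4$ be four of the factors of $f$. By the AM–GM inequality, $|\hat f|\le|\hat f|^{1/2}\le\frac14\sum_i|\hat\nu_i|^2$. By Plancherel, $(2\pi)^{-n}\int|\hat f|^{1/2}\le\Delta$.

Let $f_0$ be the inverse Fourier transform of $\hat f$ restricted to the slab $|\langle\xi,u\rangle|\le1$. Then $f_0$ is real, $|f-f_0|\le\Delta e^{-n^2/2}$ everywhere, and every derivative of $f_0$ along $u$ is bounded by $\Delta$.

Fix $z_0$. By Taylor's theorem, $s\mapsto f(z_0+su)$ is within $\delta=2\Delta e^{-n^2/2}$ of a polynomial of degree at most $n^2$ on $[-1,1]$. The same holds for $s\mapsto\bar f(y-z_0-su)$. Apply Lemma A.3 to these polynomials with $K=n^2$. Its factor is $O(n^{-2})\le1/n$. Since $0\le f,\bar f\le\Delta$, along the segment $z=z_0+su$ we get

$$\int_0^1|f(z)-f(z-\theta u)|\,\bar f(y-z)\,ds\le\frac1n\int_0^1f(z)\bar f(y-z)\,ds+O(\delta\Delta).$$

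Integrate this over the cube of side $2n^{14}$ that is centered at the origin and has an edge parallel to $u$. The cube has volume $e^{O(n\log n)}$, so the additive errors total $e^{O(n\log n)-n^2/2}$.

Outside the cube, $\|y-z\|_2>n^{13}$. A sum of at most $n^{11}$ vectors can be that long only if one of them has norm above $n^2$. So this region has $\bar f$-mass at most $n^{11}\Delta2^{n/2}e^{-n^4/4}$, and contributes at most $\Delta$ times as much to the integral. The two errors together are below $e^{-n^2/4}$. □

The last lemma is a list version of the known $k\log k$ threshold for adaptive support recovery (see [Cas14]). We include a proof in the form that we need.

**Lemma A.5.** *Let $k\le n^{0.9}$ be sufficiently large, $\kappa=k/100$ and $\mu=\sqrt{n/\kappa}$. Let $B$ contain each index independently with probability $\kappa/n$, and let $v=\mu\mathbf 1_B+g$ with $g\sim\mathcal N(0,I_n)$. Suppose a scheme makes $M$ measurements, in any number of rounds, and outputs a list $\mathcal O$ of size at most $2k$ with $\Pr[B\subseteq\mathcal O]\ge0.6$. Then $M=\Omega(k\log k)$.*

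*Proof.* Let $Y$ be the vector of answers, and $A=A(Y)$ the matrix of orthonormal rows. Given $B$, the density of $Y$ is $(2\pi)^{-M/2}e^{-\|\xi\|_2^2/2}$, where $\xi=Y-\mu A\mathbf 1_B$ is standard Gaussian. Adding an index $j$ to $B$ multiplies this density by

$$\Lambda_j=\exp\big(\mu\langle Ae_j,\xi\rangle-\mu^2\|Ae_j\|_2^2/2\big),$$

and multiplies the prior probability by at least $\kappa/n$. An outcome with exactly one missed index arises in exactly one way from an outcome with none. Hence

$$1\ge\Pr\big[|B\setminus\mathcal O|=1\big]\ge\frac\kappa n\,\mathbb E\Big[\mathbf 1_{B\subseteq\mathcal O}\sum_{j\notin\mathcal O}\Lambda_j\Big].$$

With probability at least $1/2$, both $B\subseteq\mathcal O$ and $\|\xi\|_2^2\le100M$ hold. We have $\sum_j\|Ae_j\|_2^2=M$ and $\sum_j\langle Ae_j,\xi\rangle^2=\|\xi\|_2^2$. So on this event, at least $n/4$ indices outside $\mathcal O$ have both $\|Ae_j\|_2^2\le4M/n$ and $\langle Ae_j,\xi\rangle^2\le400M/n$. It follows that

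$$1\ge\frac\kappa8\exp\big(-20\sqrt{M/\kappa}-2M/\kappa\big),$$

and so $M=\Omega(\kappa\log\kappa)$. □

## B Appendix for Upper Bound

**Theorem B.1** ([HMT11, Proposition 10.4]). *Let $G$ be an $m\times K'$ matrix of independent standard Gaussians, with $K'\ge2$ and $m\ge K'+4$. For $\tau\ge1$,*

$$\Pr\Big[\sigma_{\min}(G)\le\frac{m-K'+1}{e\tau\sqrt m}\Big]\le\tau^{-(m-K'+1)}.$$

*Proof of Lemma 3.2.* Let $G$ and $F$ be independent $m\times D$ matrices, with standard Gaussian entries and random sign entries respectively. Maintain $Fy$ exactly. Also maintain $Gy$, with the entries of $G$ rounded to multiples of a small enough inverse power of $n$. Except with negligible probability, all entries of $G$ are at most $n$ in absolute value, and we declare failure otherwise. Each counter then takes $O(\log n)$ bits, and we obtain a vector $z$ with $\|z-Gy\|_2\le\delta=n^{-c-2}$.

Put $\tau=(eD/K)^{4K/m}\log n$. Apply Theorem B.1 with $K'=2K$, and take a union bound over at most $(eD/K)^{2K}$ supports. With probability $1-1/\log n$, every $2K$-sparse $u$ satisfies

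$$\|Gu\|_2\ge\frac{\sqrt m}{2e\tau}\|u\|_2.$$

Let $y_K$ be the best $K$-sparse approximation of $y$. By Markov's inequality, $\|G(y-y_K)\|_2\le\sqrt{m\log n}\operatorname{Err}(y,K)$ with probability $1-1/\log n$.

Let $y'$ be a $K$-sparse minimizer of $\|Gy'-z\|_2$. Then $\|G(y'-y_K)\|_2\le2\|Gy_K-z\|_2$, and so

$$\|y-y'\|_2=O\big(\tau\sqrt{\log n}\operatorname{Err}(y,K)+\tau\delta\big).$$

Return $\hat y=y'+\frac1mF^\top(Fy-Fy')$. Its error in coordinate $j$ is

$$\hat y_j-y_j=\frac1m\sum_{a=1}^m\sum_{j'\ne j}F_{aj}F_{aj'}(y-y')_{j'}.$$

For fixed $j$, the products $F_{aj}F_{aj'}$ are independent signs, and they are independent of $y'$. By Hoeffding's inequality and a union bound, with probability $1-1/n$ every coordinate has error $O(\sqrt{(\log n)/m})\cdot\|y-y'\|_2$. This is the claimed bound. □
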